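# Optimal ordering and resonance in Wasserstein–Fisher–Rao splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crucinio and Pathiraja showed that splitting the Wasserstein–Fisher–Rao (WFR) gradient flow into exact Wasserstein (W) and Fisher–Rao (FR) steps can speed up convergence. We determine when this is true in the worst case, and which ordering is best. For every schedule of the two flows we compute the exact worst-case Kullback–Leibler error from a warm start, over all $\alpha$-strongly log-concave targets in all dimensions. In this sense W-FR splitting strictly beats the exact flow, which strictly beats FR-W splitting, at every step size and horizon. For given W and FR times, the unique minimax schedule performs all the diffusion first. It remains so under a log-Sobolev inequality alone. On that larger class, however, the comparison at a fixed step size is reversed: the exact flow has worst-case exponent $2+2\alpha$, and both splittings have a strictly smaller one, however small the step. The loss comes from a resonance and occurs for a single smooth target on $\mathbb R^2$.

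## 1 Introduction

Many methods for sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ approximate a gradient flow of the Kullback–Leibler (KL) divergence. The Wasserstein geometry gives the Langevin diffusion [JKO98], whose speed is limited by the log-Sobolev constant of $\pi$. The Fisher–Rao geometry gives a birth–death dynamics, which reweights mass without moving it. The WFR flow runs the two together [LLN19].

Early rates for the WFR flow required a pointwise lower bound on $\mu_0/\pi$, where $\mu_0$ is the initial law [LLN19, LSW23]. Domingo-Enrich and Pooladian [DP23] conjectured that the W and FR exponents add, giving $2+2\alpha$ under the log-Sobolev inequality (2.2) below. Crucinio and Pathiraja [CP26] obtained the exponent $1+\alpha$ for $\alpha$-strongly log-concave targets, under further curvature conditions on $\pi$ and $\mu_0$.

Algorithms apply the two flows one after the other [LLN19, CP25a], and Crucinio and Pathiraja [CP25b] found that the resulting splitting error can be useful. For Gaussian $\pi$ and $\mu_0$ they computed the limiting ratio of the split error to the exact error. For log-concave targets they obtained a gain over one short step, assuming a covariance inequality along the dynamics. They propose approximating the split dynamics in place of the exact flow, and leave open both general targets and the best choice of step size.

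Their Gaussian examples show that no ordering is best for every pair $(\pi,\mu_0)$. We therefore compare orderings by their exact worst-case error, as is customary for optimisation methods. As in [CP25b], both flows are solved exactly and cost is measured in model time.

The results are these.

- We give a closed formula for the worst-case error of every schedule over strongly log-concave targets (Theorem 3.1). It ranks W-FR, the exact flow and FR-W strictly, for all step sizes (Corollary 3.2).
- Under a log-Sobolev inequality alone, we compute the worst-case error of the exact flow and find the unique optimal schedule (Theorem 4.1 and Corollary 4.2).
- For every step size we construct a target on which splitting is exponentially worse than the exact flow (Theorem 4.3). The loss in the exponent tends to zero with the step size (Proposition 4.4).

The upper bounds combine several known ideas. The controlled diffusion of Section 2.2 comes from Fleming's logarithmic transformation [Fle78] and is used as in Evans's adjoint method [Eva10]. Lemma 2.2 adapts reverse hypercontractivity [Bor82, BGL01], and the convex case adapts Hamilton's gradient estimate [Ham93]. Without convexity we use a time-dependent form of the conserved energy of entropic interpolations; see [CCG20]. The counterexample uses the low-temperature theorem of Chewi and Stromme [CS24].

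**Notation.** We write $L=\Delta-\nabla V\cdot\nabla$, $P_s=e^{sL}$ and $\mathcal I(\mu\|\pi)=\int|\nabla\log(\mu/\pi)|^2d\mu$. The Rényi divergence
$$\mathcal R_q(\mu\|\pi)=\frac1{q-1}\log\int(\mu/\pi)^q\,d\pi$$
is nondecreasing in $q$, and $\mathcal R_\infty(\mu\|\pi)=\log\|\mu/\pi\|_\infty$. An $M$-warm start is a law with $\mathcal R_\infty\le\log M$.

## 2 Splitting schedules for the WFR PDE

### 2.1 Schedules and their worst-case error

The WFR PDE is $\partial_t\mu=f_{\rm W}(\mu)+f_{\rm FR}(\mu)$, where
$$f_{\rm W}(\mu)=\nabla\cdot\Big(\mu\nabla\log\frac\mu\pi\Big),\qquad f_{\rm FR}(\mu)=-\mu\Big(\log\frac\mu\pi-\mathrm{KL}(\mu\|\pi)\Big).\tag{2.1}$$
We fix $\alpha>0$ throughout.

**Assumption 1.**

(a) $V$ is smooth with bounded Hessian, and $\pi$ satisfies the log-Sobolev inequality (LSI)
$$2\alpha\,\mathrm{KL}(\mu\|\pi)\le\mathcal I(\mu\|\pi)\quad\text{for all }\mu.\tag{2.2}$$

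(b) The ratio $\mu_0/\pi$ is bounded above.

Let $\mathcal L_\alpha$ be the class of targets satisfying (a), in any dimension. By the Bakry–Émery criterion [BGL14], it contains the class $\mathcal C_\alpha$ of targets for which $V$ is smooth with bounded Hessian and $\nabla^2V\succeq\alpha I$. No estimate below depends on the bound on the Hessian. The initial law need not be smooth, positive or log-concave.

A *schedule* $\sigma$ is a finite list of stages $(s_i,r_i)\in[0,\infty)^2$. Stage $i$ solves $\partial_t\mu=s_if_{\rm W}(\mu)+r_if_{\rm FR}(\mu)$ for unit time. Thus $(s,0)$ is a W step and $(0,r)$ is an FR step. We write $\mu_\sigma$ for the output, $S=\sum s_i>0$ for the total W time and $R=\sum r_i$ for the total FR time.

We identify $\sigma$ with the polygonal path from $(0,0)$ to $(S,R)$ that has these increments. Its height $r(s)$ is the FR time used up to W time $s$, and is unambiguous except at finitely many $s$. The dynamics compared in [CP25b] have $S=R=T=n\gamma$:

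| Dynamics | $r(s)$ | Output |
|---|---|---|
| W-FR splitting with step $\gamma$ | $\gamma\lfloor s/\gamma\rfloor$ | $\nu_n$ |
| exact WFR flow | $s$ | $\mu_T$ |
| FR-W splitting with step $\gamma$ | $\gamma\lceil s/\gamma\rceil$ | $\eta_n$ |

The *worst-case error* of $\sigma$ on a class $\mathcal T$ of targets is
$$\mathcal E(\sigma;\mathcal T)=\sup\left\{\frac{\mathrm{KL}(\mu_\sigma\|\pi)}{\mathcal R_\infty(\mu_0\|\pi)}:\ \pi\in\mathcal T,\ 0<\mathcal R_\infty(\mu_0\|\pi)<\infty\right\}.$$
Put $m(s)=e^{-r(s)}$ and $\theta=e^{-R}$, and define
$$\kappa(\sigma)=\theta e^{-2\alpha S}+2\alpha\int_0^Se^{-2\alpha s}m(s)\,ds,\qquad G(\sigma)=\frac{e^{-2R-2\alpha S}}{\kappa(\sigma)^2}.\tag{2.3}$$

### 2.2 A common equation for all schedules

Let $h_0$ be $\mu_0/\pi$ divided by its essential supremum. Up to normalisation, a stage with $s_i>0$ evolves the density ratio by
$$\partial_sh=Lh-(r_i/s_i)\,h\log h,$$
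and an FR step replaces $h$ by $h^{e^{-r_i}}$. The function $v=m^{-1}\log h$ is therefore unchanged by FR steps, and
$$\partial_sv=Lv+m(s)|\nabla v|^2,\qquad v_0=\log h_0,\qquad \mu_\sigma\propto e^{\theta v_S}\pi.\tag{2.4}$$
The ordering enters only through the monotone coefficient $m$, as in the Parisi PDE [AC15].

By Appendix A, it suffices to prove our upper bounds for *regular data*: $h_0$ is smooth, takes values in $(0,1]$ and is constant outside a compact set. Then $v$ is smooth on each stage, and $v$, $\nabla v$ and $Lv$ are bounded.

Let $A_s=L+2m(s)\nabla v_s\cdot\nabla$. Start a diffusion with generator $A_{S-t}$ from $\mu_\sigma$, and let $\rho_s=g_s\pi$ be its law at time $t=S-s$. In particular $\rho_S=\mu_\sigma$. Itô's formula gives
$$\frac d{ds}\int\varphi_s\,d\rho_s=\int(\partial_s-A_s)\varphi_s\,d\rho_s\tag{2.5}$$
for bounded smooth $\varphi$ with $(\partial_s-A_s)\varphi$ bounded. If $(\partial_s-A_s)\varphi$ is only bounded above by a bounded function, localisation gives the corresponding inequality. Define
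$$K_s=\mathrm{KL}(\rho_s\|\pi),\qquad I_s=\mathcal I(\rho_s\|\pi),\qquad Q_s=\int|\nabla v_s|^2d\rho_s,$$
$$E_s=\int\partial_sv_s\,d\rho_s,\qquad N_s=\int v_s\,d\rho_s-\frac1\theta\log\int e^{\theta v_S}d\pi.$$
The error that we want to bound is $K_S$.

**Lemma 2.1 (Evolution identities).** *On $(0,S)$,*
$$N'=-mQ,\qquad dE=Q\,dm,\qquad K'=I+2m(E+N').\tag{2.6}$$
*At the final time,*
$$N_S=\frac{K_S}\theta,\qquad Q_S\ge\frac{2\alpha K_S}{\theta^2},\qquad E_{S-}=(m(S-)-\theta)\,Q_S.\tag{2.7}$$
*Moreover $E\ge0$, and*
$$K_s\le K_S+\int_s^Sm^2Q\,du.\tag{2.8}$$

*Proof.* Within a stage, $(\partial_s-A_s)v=-m|\nabla v|^2$ and $(\partial_s-A_s)\partial_sv=m'|\nabla v|^2$. When $m$ jumps, $\partial_sv$ jumps by the same amount times $|\nabla v|^2$. With (2.5), this gives the first two identities.

Integration by parts gives
$$\int\nabla v\cdot\nabla\log g\,d\rho=-\int Lv\,d\rho=mQ-E.\tag{2.9}$$
The entropy balance for the diffusion (Appendix A) is
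$$K'=I-2m\int\nabla v\cdot\nabla\log g\,d\rho.$$
With (2.9), this is the third identity. By Cauchy–Schwarz it also gives $K'\ge-m^2Q$, and hence (2.8).

Since $g_S\propto e^{\theta v_S}$, we have $K_S=\theta N_S$ and $I_S=\theta^2Q_S$, and the left side of (2.9) equals $\theta Q_S$ at $s=S$. Together with (2.2), this proves (2.7). Finally, $E$ is nonincreasing and $E_{S-}\ge0$. ∎

Let $a$ solve $a'=2\alpha(a-m)$ with $a(S)=\theta$, that is,
$$a(s)=\theta e^{-2\alpha(S-s)}+2\alpha\int_s^Se^{-2\alpha(u-s)}m(u)\,du.\tag{2.10}$$
Then $\theta\le a\le m$ and $a(0)=\kappa$.

**Lemma 2.2 (Reverse hypercontractivity).** *For $0\le s\le S$ and $1<q<\infty$,*
$$a(s)N_s\le K_s,\qquad N_0\le\frac{q-\kappa}{(q-1)\kappa}\,\mathcal R_q(\mu_0\|\pi).\tag{2.11}$$

*Proof.* Put $\Lambda_s=a^{-1}\log\int e^{av_s}d\pi$ and $\pi_s\propto e^{av_s}\pi$, where $a=a(s)$. By (2.4), integration by parts and (2.2),
$$\Lambda_s'=\frac{m-a}{a^2}\Big(\mathcal I(\pi_s\|\pi)-2\alpha\,\mathrm{KL}(\pi_s\|\pi)\Big)\ge0.$$
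The Donsker–Varadhan inequality gives $\int v_s\,d\rho_s\le\Lambda_s+K_s/a\le\Lambda_S+K_s/a$. This is the first claim.

Next, (2.8) gives $K_0\le K_S/\theta+\int_0^SmQ\,ds=N_0$. Donsker–Varadhan with exponent $q$, together with $\Lambda_S\ge\Lambda_0$, now gives
$$\begin{aligned}\Big(1-\frac1q\Big)N_0\le N_0-\frac{K_0}q&\le\frac1q\log\int h_0^q\,d\pi-\frac1\kappa\log\int h_0^\kappa\,d\pi\\&=\Big(1-\frac1q\Big)\mathcal R_q(\mu_0\|\pi)+\Big(\frac1\kappa-1\Big)\mathcal R_\kappa(\mu_0\|\pi).\end{aligned}$$
Since $\mathcal R_\kappa\le\mathcal R_q$, the second claim follows. ∎

Consequently, whenever we can prove
$$N_0\ge\kappa\,e^{2\alpha S}\theta^{-2}K_S,\tag{$\star$}$$
we obtain
$$\mathrm{KL}(\mu_\sigma\|\pi)\le\frac{q-\kappa}{q-1}\,G(\sigma)\,\mathcal R_q(\mu_0\|\pi),\qquad1<q\le\infty,\tag{2.12}$$
where the fraction is read as $1$ for $q=\infty$.

## 3 Ordering & worst-case speed: strongly log-concave case

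**Theorem 3.1 (Exact worst case of every schedule).** *Inequality (2.12) holds for every schedule $\sigma$ and every $\pi\in\mathcal C_\alpha$. Moreover,*
$$\mathcal E(\sigma;\mathcal C_\alpha)=G(\sigma).$$

*Proof.* Bochner's identity gives
$$(\partial_s-A_s)|\nabla v|^2=-2|\nabla^2v|^2-2\nabla v^\top\nabla^2V\,\nabla v\le-2\alpha|\nabla v|^2.$$
Hence $Q_s\ge e^{2\alpha(S-s)}Q_S$. By Lemma 2.1,
$$N_0=\frac{K_S}\theta+\int_0^SmQ\,ds\ge\frac{K_S}{\theta^2}\Big(\theta+2\alpha\int_0^Se^{2\alpha(S-s)}m(s)\,ds\Big).$$
This is $(\star)$, so (2.12) holds.

For the lower bound take $\pi=\mathcal N(0,1/\alpha)$ on $\mathbb R$ and $v_0=-(x-z_0)^2/(2c_0)$. Up to an additive function of $s$, the solution of (2.4) is $-(x-z_s)^2/(2c_s)$, where $z'=\alpha z$ and $c'=2\alpha c+2m$. Thus $\mu_\sigma$ is Gaussian with mean
$$\bar x=\frac{\theta z_S}{\alpha c_S+\theta}=\frac{\theta e^{-\alpha S}z_0}{\alpha c_0+\kappa}.$$
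We have $\mathrm{KL}(\mu_\sigma\|\pi)\ge\alpha\bar x^2/2$, while
$$\mathcal R_\infty(\mu_0\|\pi)=\frac{\alpha z_0^2}{2(1+\alpha c_0)}+\frac12\log\Big(1+\frac1{\alpha c_0}\Big).$$
Letting $z_0\to\infty$ and then $c_0\to0$ gives $\mathcal E(\sigma;\mathcal C_\alpha)\ge G(\sigma)$. ∎

The integral in (2.3) increases whenever FR time is postponed. This settles the comparison of the three standard dynamics.

**Corollary 3.2 (Strict ranking).** *For every $\gamma>0$ and $n\ge1$, at time $T=n\gamma$,*
$$\mathcal E(\text{W-FR};\mathcal C_\alpha)<\mathcal E(\text{exact};\mathcal C_\alpha)<\mathcal E(\text{FR-W};\mathcal C_\alpha).$$
*Each of the three errors has the form*
$$\frac{e^{-2(1+\alpha)T}}{\big(p+(1-p)e^{-(1+2\alpha)T}\big)^2},$$
*where $p$ equals, respectively,*
$$p_\gamma=\frac{1-e^{-2\alpha\gamma}}{1-e^{-(1+2\alpha)\gamma}},\qquad p_0=\frac{2\alpha}{1+2\alpha},\qquad e^{-\gamma}p_\gamma.\tag{3.1}$$

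*Proof.* We have $\gamma\lfloor s/\gamma\rfloor<s<\gamma\lceil s/\gamma\rceil$ almost everywhere. The formulae follow by evaluating (2.3). ∎

The three values of $1-p$ are the factors $\Omega^\beta$, $\Omega$ and $\Omega^\alpha$ of [CP25b, Section 3] for a target of variance $1/\alpha$. The Gaussian computation of that paper thus describes the extremal case of the whole class.

## 4 Ordering & worst-case speed: log-Sobolev case

### 4.1 The optimal schedule

Without convexity, $Q$ need not be monotone. If the reaction rate is constant on $(0,S)$, the energy identity in (2.6) can take the place of that monotonicity.

**Theorem 4.1 (Exact worst case without convexity).** *Suppose $\sigma$ consists of one stage $(S,bS)$ with $b\ge0$, possibly preceded and followed by an FR step. Then (2.12) holds for every $\pi\in\mathcal L_\alpha$, and $\mathcal E(\sigma;\mathcal L_\alpha)=G(\sigma)$. In particular, the exact flow satisfies*
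$$\mathrm{KL}(\mu_T\|\pi)\le\left(\frac{1+2\alpha}{2\alpha e^{(1+\alpha)T}+e^{-\alpha T}}\right)^2\mathcal R_\infty(\mu_0\|\pi),\tag{4.1}$$
*and the constant is optimal for every $T$.*

*Proof.* The lower bound follows from $\mathcal C_\alpha\subset\mathcal L_\alpha$. To prove $(\star)$, we compare with
$$Q^*_s=\frac{2\alpha K_S}{\theta^2}e^{2\alpha(S-s)},\qquad N^*=\frac{aQ^*}{2\alpha},\qquad K^*=aN^*,\qquad E^*=(m-a)Q^*.$$
Differentiating, and using $a'=2\alpha(a-m)$, gives
$$(N^*)'=-mQ^*,\qquad(E^*)'=m'Q^*,\qquad(K^*)'=2\alpha K^*+2m\big(E^*+(N^*)'\big).$$
Write $\tilde N=N-N^*$, and similarly $\tilde K$ and $\tilde E$. By (2.7), $\tilde N_S=\tilde K_S=0$ and $\tilde E_{S-}\ge0$.

On $(0,S)$ we have $m'=-bm$. Hence $\tilde E'=b\tilde N'$, and so $\tilde E\ge b\tilde N$. From (2.11), (2.6) and the LSI we also have
$$\tilde K\ge a\tilde N,\qquad\tilde K'\ge2\alpha\tilde K+2m(\tilde E+\tilde N').$$
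Let $Y=2m\tilde N-\tilde K$. Then $Y\le(2m-a)\tilde N$, and
$$Y'\le-2bm\tilde N-2\alpha\tilde K-2m\tilde E\le-(4bm+2\alpha a)\tilde N\le-\lambda Y,\qquad\lambda=\frac{4bm+2\alpha a}{2m-a}.$$
So $Y_s\exp(\int_0^s\lambda)$ is nonincreasing and vanishes at $S$. It follows that $Y\ge0$, and therefore $\tilde N\ge0$. At $s=0$ this is $(\star)$. ∎

**Corollary 4.2 (Minimax schedule).** *Fix $S,R>0$. On each of the classes $\mathcal C_\alpha$ and $\mathcal L_\alpha$, the unique schedule with the smallest worst-case error is one W step of length $S$ followed by one FR step of length $R$. Its error is*
$$\big(e^{-\alpha S}+2e^R\sinh(\alpha S)\big)^{-2}.$$

*Proof.* On both classes every schedule has error at least $G(\sigma)$, by Theorem 3.1. The minimum of $G$ is attained exactly when $r=0$ on $(0,S)$, and it has the stated value. Theorem 4.1 with $b=0$ shows that this schedule has error $G(\sigma)$. ∎

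For $S=R\to\infty$, the optimal schedule improves on the exact flow by the factor $(1+1/(2\alpha))^2$. The gain is largest when $\alpha$ is small, which is when the Langevin diffusion is slow.

### 4.2 Resonance at a fixed step size

Theorem 4.1 does not extend to repeated alternation.

**Theorem 4.3 (Splitting loses the additive exponent).** *For every $\alpha,\gamma>0$ there are $c>0$, a target $\pi\in\mathcal L_\alpha$ on $\mathbb R^2$, and warm starts $\mu_0^{(n)}\ne\pi$ such that, for all large $n$, the W-FR scheme started from $\mu_0^{(n)}$ satisfies*
$$\mathrm{KL}(\nu_n\|\pi)\ge e^{-(2+2\alpha-c)n\gamma}\,\mathcal R_\infty(\mu_0^{(n)}\|\pi).\tag{4.2}$$
*By (4.1), the exact flow with the same target and the same initial law then satisfies*
$$\mathrm{KL}(\nu_n\|\pi)\ge p_0^2\,e^{cn\gamma}\,\mathrm{KL}(\mu_{n\gamma}\|\pi).$$

The proof is in Appendix B. The mechanism can be read from $dE=Q\,dm$. Along the exact flow, the energy integrates $Q$ over time. Along a splitting, it sees $Q$ only at the FR steps. We build a valley with small bends, placed so that $Q$ dips at exactly those times. The target is even strongly log-concave, but its convexity constant is smaller than $\alpha$, as Theorem 3.1 requires.

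The next result limits the size of the loss. It is proved in Appendix C.

**Proposition 4.4 (Rates for splitting under an LSI).** *For $\pi\in\mathcal L_\alpha$ and every $\gamma>0$,*
$$\mathrm{KL}(\nu_n\|\pi)\le p_0^{-1}e^{-(1+2\alpha)n\gamma}\,\mathcal R_\infty(\mu_0\|\pi).$$
*If $\gamma<1/9$, then also*
$$\mathrm{KL}(\nu_n\|\pi)\le C_{\alpha,\gamma}\,e^{-(2+2\alpha-C_\alpha\sqrt\gamma)n\gamma}\,\mathcal R_\infty(\mu_0\|\pi),$$
*with constants depending only on their subscripts.*

**Remark 4.5.** Both results hold for FR-W, after changing the constants. Indeed, $n+1$ steps of either scheme consist of $n$ steps of the other, with one extra W or FR step at each end. Neither flow increases $\mathrm{KL}$ or $\mathcal R_\infty$.

## 5 Conclusion & Future Work

The acceleration found in [CP25b] holds in the worst case over all strongly log-concave targets, and it is greatest when all the diffusion comes first. That schedule is also optimal under an LSI. Alternating with a fixed step behaves differently on the two classes. It gains a constant factor on $\mathcal C_\alpha$ and loses an exponential factor on $\mathcal L_\alpha$.

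Several questions remain. We have only bracketed the worst-case exponent of splitting on $\mathcal L_\alpha$. The initial laws in Theorem 4.3 depend on the horizon, so that theorem does not describe the asymptotics of one fixed trajectory. Our bounds use Rényi divergences of order $q>1$ for the initial law, and we make no optimality claim for $q=1$. Finally, a particle approximation of a long FR step may be expensive, and accounting for that cost could change the best schedule.

## References

- [AC15] A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.* 335, 2015.
- [BGL01] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80, 2001.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [BKRS15] V. Bogachev, N. Krylov, M. Röckner, S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations.* AMS, 2015.
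- [Bor82] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.
- [CCG20] G. Clerc, G. Conforti, I. Gentil. On the variational interpretation of local logarithmic Sobolev inequalities. arXiv:2011.05207.
- [CP25a] F. R. Crucinio, S. Pathiraja. Sequential Monte Carlo approximations of Wasserstein–Fisher–Rao gradient flows. arXiv:2506.05905.
- [CP25b] F. R. Crucinio, S. Pathiraja. An operator splitting analysis of Wasserstein–Fisher–Rao gradient flows. arXiv:2511.18060.
- [CP26] F. R. Crucinio, S. Pathiraja. Preservation of log-concavity and convergence of Wasserstein–Fisher–Rao gradient flows. arXiv:2609.18118.
- [CS24] S. Chewi, A. J. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant. arXiv:2411.11415.
- [DP23] C. Domingo-Enrich, A.-A. Pooladian. An explicit expansion of the Kullback–Leibler divergence along its Fisher–Rao gradient flow. arXiv:2302.12229.
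- [DZ98] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer, 1998.
- [Eva10] L. C. Evans. Adjoint and compensated compactness methods for Hamilton–Jacobi PDE. *Arch. Ration. Mech. Anal.* 197, 2010.
- [Fle78] W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 1978.
- [Ham93] R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1, 1993.
- [JKO98] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
- [LLN19] Y. Lu, J. Lu, J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863.
- [LSW23] Y. Lu, D. Slepčev, L. Wang. Birth–death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity* 36, 2023.

## Appendix A. Regularity and approximation

**Regular data.** Consider $\partial_sh=Lh-bh\log h$ with a smooth initial value in $[\epsilon,1]$ for which $\nabla h_0$ and $Lh_0$ are bounded. By comparison, the mild solution stays in $[\epsilon,1]$, where the nonlinearity is smooth. The solution is smooth by local parabolic regularity.

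The bounded Hessian gives $\|\nabla P_s\varphi\|_\infty\le e^{Cs}\|\nabla\varphi\|_\infty$, so Duhamel's formula bounds $\nabla h$. We also have $\|h_\tau-h_0\|_\infty\le C\tau$. Stability in the supremum norm then bounds $\partial_sh$, and hence $Lh$. These properties survive taking powers, so they hold throughout a schedule.

**General data.** Approximate $h_0\in[0,1]$ in $L^1(\pi)$ by regular data. The semigroup $P_s$ contracts $L^1(\pi)$. On $[0,1]$, the function $x\log x$ has the concave Osgood modulus of continuity $u(2-\log u)$. Duhamel's formula, Jensen's inequality and Osgood's lemma therefore give existence, uniqueness and $L^1(\pi)$-stability of mild solutions with values in $[0,1]$. FR steps are $L^1(\pi)$-continuous as well.

The mass $\int h\,d\pi$ never decreases, so the normalised density ratios stay uniformly bounded. Hence $\mathrm{KL}(\mu_\sigma\|\pi)$ and $\mathcal R_q(\mu_0\|\pi)$, for $q<\infty$, pass to the limit. The case $q=\infty$ follows by letting $q\to\infty$ afterwards.

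**Entropy balance.** Put $B=2m\nabla v$ and $t=S-s$. The Fokker–Planck equation for $g$ is
$$\frac d{dt}\int\varphi g\,d\pi=\int\nabla\varphi\cdot(gB-\nabla g)\,d\pi.$$
Since $B$ and $g_S$ are bounded, Lions' theorem gives a solution in $C([0,S];L^2(\pi))\cap L^2(0,S;H^1(\pi))$. Testing with its negative part and with $1$ shows that it is a probability density. The drift has linear growth, so probability solutions are unique [BKRS15, Chapter 9], and this solution is the density of $\rho$.

Testing with $\log(g+\epsilon)$ gives
$$\frac d{dt}\int(g+\epsilon)\log(g+\epsilon)\,d\pi=\int\frac{gB\cdot\nabla g-|\nabla g|^2}{g+\epsilon}\,d\pi.$$
Integrate in time and let $\epsilon\to0$, using monotone and dominated convergence. This shows that $I$ is integrable and proves the entropy balance. The $H^1(\pi)$ regularity also justifies (2.9) for almost every $s$.

## Appendix B. Proof of Theorem 4.3

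We first reduce the problem to a Hamiltonian trajectory. We then build a potential along which that trajectory grows more slowly than it does for a Gaussian.

### B.1 Reduction to a trajectory

Call a smooth $f:\mathbb R^2\to[0,\infty)$ *admissible* if $f(0)=0$, $f$ is strongly convex with bounded Hessian, and $|\nabla f|^2$ is convex. For $n$ steps of W-FR we have $S=n\gamma$ and, almost everywhere,
$$m(S-t)/\theta=M(t):=e^{\gamma\lceil t/\gamma\rceil}.$$
Consider the system
$$z'=2M\zeta-\nabla f(z),\qquad\zeta'=\nabla^2f(z)\,\zeta,\qquad\zeta(0)=\nabla f(z(0)).\tag{B.1}$$

**Lemma B.1 (Small noise).** *Let $f$ and $f_\epsilon$ be admissible, with $\nabla f_\epsilon\to\nabla f$ uniformly as $\epsilon\to0$. Put $\pi_\epsilon\propto\exp(-f_\epsilon(\sqrt\epsilon\,\cdot)/\epsilon)$. Let $(z,\zeta)$ solve (B.1) on $[0,S]$. Then there are initial laws, with $\log(\mu_0/\pi_\epsilon)$ bounded and Lipschitz, such that*
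$$\liminf_{\epsilon\to0}\epsilon\,\mathrm{KL}(\nu_n\|\pi_\epsilon)\ge f(z(0)),\qquad\limsup_{\epsilon\to0}\epsilon\,\mathcal R_\infty(\mu_0\|\pi_\epsilon)\le f(z(S)).$$

*Proof.* For a path $\tilde z\in H^1([0,S];\mathbb R^2)$, let
$$\mathcal J(\tilde z)=f(\tilde z(0))+\int_0^S\frac{|\tilde z'+\nabla f(\tilde z)|^2}{4M}\,dt.$$
Expanding the square gives
$$\mathcal J(\tilde z)=\int_0^S\frac{|\tilde z'|^2+|\nabla f(\tilde z)|^2}{4M}\,dt+\sum_{j=0}^nc_jf(\tilde z(j\gamma)).$$
Here $c_0=1-e^{-\gamma}/2$, $c_n=e^{-n\gamma}/2$, and $c_j=(e^{-j\gamma}-e^{-(j+1)\gamma})/2$ otherwise. All these coefficients are positive, so $\mathcal J$ is convex. By (B.1), its derivative at $z$ in a direction $u$ is $\zeta(S)\cdot u(S)$. Strong convexity of $f$ then gives, for some $c>0$,
$$\mathcal J(\tilde z)\ge\mathcal J(z)+\zeta(S)\cdot(\tilde z(S)-z(S))+c|\tilde z(0)-z(0)|^2.$$
Set $w_0(x)=\min\{(1+|\zeta(S)|)\,|x-z(S)|,\ \mathcal J(z)+1\}$. Since $\mathcal J\ge0$,
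$$\mathcal J(\tilde z)+w_0(\tilde z(S))\ge\mathcal J(z)+\min\{1,\ c|\tilde z(0)-z(0)|^2\},\tag{B.2}$$
with equality at $\tilde z=z$.

Multiply the space variable by $\sqrt\epsilon$. The Langevin diffusion becomes $dZ=-\nabla f_\epsilon(Z)\,dt+\sqrt{2\epsilon}\,dB$. Take $v_0=-w_0/(\theta\epsilon)$. Then Laplace's method gives
$$\epsilon\,\mathcal R_\infty(\mu_0\|\pi_\epsilon)\to\min(f+w_0/\theta)\le f(z(S)).$$

A W step acts on $w=-\theta\epsilon v$ by
$$w\mapsto-\frac\epsilon M\log\mathbb E_x\,e^{-Mw(Z_\gamma)/\epsilon}.$$
This map preserves uniform bounds and, by synchronous coupling, Lipschitz bounds. Replacing $f_\epsilon$ by $f$ changes the paths by $o(1)$, uniformly in the noise. We apply Schilder's theorem, the contraction principle and Varadhan's lemma [DZ98] to the $n$ steps in turn. They show that $\nu_n\propto e^{-(f_\epsilon+w^\epsilon)/\epsilon}$, where $w^\epsilon$ converges boundedly and locally uniformly to a function $w$ with
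$$(f+w)(x)=\inf_{\tilde z(0)=x}\big\{\mathcal J(\tilde z)+w_0(\tilde z(S))\big\}.$$
By (B.2), $\nu_n(U)\to1$ for every ball $U$ centred at $z(0)$. Finally,
$$\mathrm{KL}(\nu_n\|\pi_\epsilon)\ge-\nu_n(U)\log\pi_\epsilon(U)-\log2,$$
and $-\epsilon\log\pi_\epsilon(U)\to\inf_Uf$. Shrinking $U$ completes the proof. ∎

### B.2 A family of valleys

Fix $\hat\alpha>0$ and $0<\delta<1/\hat\alpha$. Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a smooth function $\phi$ vanishing on $(-\infty,1]$, define
$$X(x)=\int_0^x\sqrt{1+\frac{\phi'(u)^2}{1-\hat\alpha\delta}}\,du,\qquad f_\phi(x,y)=\frac{\hat\alpha}2X(x)^2+\frac1{2\delta}\big(y-\chi(y/x)\phi(x)\big)^2.$$
Put $\|\phi\|=\max_{1\le i\le3}\sup_{x\ge1}x^{i-1}|\phi^{(i)}(x)|$.

**Lemma B.2.** *If $\|\phi\|$ is small enough, then $f_\phi$ is admissible and*
$$|\nabla f_\phi|^2\ge2\hat\alpha f_\phi.\tag{B.3}$$
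*The threshold depends on $\delta$ and is locally uniform in $\hat\alpha$.*

*Proof.* Let $f_0=\hat\alpha x^2/2+y^2/(2\delta)$. Since $|\phi(x)|\le\|\phi\|\,|x|$, differentiation gives
$$|\nabla^i(f_\phi-f_0)(z)|\le C\|\phi\|\,|z|^{2-i},\qquad0\le i\le3.$$
The Hessians of $f_\phi$ and $|\nabla f_\phi|^2$ are therefore within $C\|\phi\|$ of constant positive definite matrices. This proves admissibility.

For $x\le1$ we have $f_\phi=f_0$, and (B.3) is clear. For $|y|\ge x>1$, the surplus
$$|\nabla f_0|^2-2\hat\alpha f_0=(1-\hat\alpha\delta)\,y^2/\delta^2$$
absorbs the perturbation.

For $|y|<x$, write $f_x,f_y$ for the partial derivatives of $f_\phi$. Then $f_y=(y-\phi)/\delta$ and $f_x+\phi'f_y=\hat\alpha XX'$. By Cauchy–Schwarz,
$$\hat\alpha^2X^2X'^2\le\big(f_x^2+(1-\hat\alpha\delta)f_y^2\big)X'^2.$$
Since $2\hat\alpha f_\phi=\hat\alpha^2X^2+\hat\alpha\delta f_y^2$, this is (B.3). ∎

### B.3 A single bend

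Write $z=(x,y)$ and $\zeta=(\xi,\eta)$. We say that a solution of (B.1) for $f_\phi$ is *on the floor* if $y=\phi(x)$, $\eta=0$ and $x,\xi>0$. While $\phi$ is constant, the solution stays on the floor, and
$$\frac{dX}{dt}=2M\xi-\hat\alpha X,\qquad\frac{d\xi}{dt}=\hat\alpha\xi.$$
Define its *scale* $\ell=M\xi$ and its *ratio* $p=\hat\alpha X/\ell$. Then $p'=2\hat\alpha(1-p)$ between the jumps of $M$, and each jump multiplies $p$ by $e^{-\gamma}$. Also $x'=\ell(2-p)>0$ when $p<1$.

Consider the windows $[j\gamma-\delta,j\gamma+\delta]$, $j\ge1$, with $2\delta<\gamma$. If $\phi$ is constant, then from the start of one window to the start of the next:

- the scale is multiplied by $e^{(1+\hat\alpha)\gamma}$;
- the ratio undergoes an affine map of slope $e^{-(1+2\hat\alpha)\gamma}$.

As $(\delta,\hat\alpha)\to(0,\alpha)$, the fixed point of this map tends to the number $p_\gamma\in(0,1)$ in (3.1). A bend can reduce the growth of the scale.

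**Lemma B.3 (One bend).** *There are $c_1>0$ and a compact interval $J\subset(0,1)$, centred at $p_\gamma$, such that the following holds whenever $\delta,\beta>0$ and $|\hat\alpha-\alpha|$ are small enough.*

*Suppose that a solution enters a window on the floor, at position $x_{\rm in}\ge1$, with scale $\ell$ and ratio $p\in J$. Suppose also that $\phi$ has been defined up to $x_{\rm in}$, has slope $O(\beta)$, and is constant near $x_{\rm in}$. Then $\phi$ can be continued by*
$$\phi'(x)=\beta\,\psi\Big(\frac{x-x_{\rm in}}{\delta\ell}\Big)\tag{B.4}$$
*so that:*

1. *$x$ increases, and the solution leaves the window on the floor, beyond the support of $\phi'$;*
2. *it enters the next window with ratio in $J$ and scale at most $e^{(1+\hat\alpha)\gamma}(1-c_1\beta^2)\,\ell$.*

*The function $\psi$ is smooth, is supported in a fixed compact subset of $(0,\infty)$, and has uniformly bounded $C^2$ norm.*

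*Proof.* **Step 1: rescaling.** Put $\tau=(t-j\gamma)/\delta\in[-1,1]$ and $\varepsilon=\beta^2$. Let $k=1$ for $\tau<0$ and $k=e^\gamma$ for $\tau>0$. Introduce the variables
$$b=\frac{x-x_{\rm in}}{\delta\ell},\qquad u=\frac{\hat\alpha X}\ell,\qquad W=\frac{y-\phi(x)}{\delta\beta\ell},\qquad\zeta=\xi_{\rm in}\,(P,\beta H).$$
Write $\psi=\psi(b)$ and $\omega(b)=\sqrt{1+\varepsilon\psi^2/(1-\hat\alpha\delta)}$. In the region $|y|<x$, system (B.1) becomes
$$\begin{aligned}
\dot b&=2kP-u\omega+\varepsilon\psi W,\\
\dot u&=\hat\alpha\delta\,\omega\,\dot b,\\
\dot W&=2kH-W-\psi\,\dot b,\\
\dot H&=H-\psi P,\\
\dot P&=(\hat\alpha\delta\omega^2+u\omega'-\varepsilon\psi'W+\varepsilon\psi^2)P-\varepsilon\psi H.
\end{aligned}\tag{B.5}$$
The initial value at $\tau=-1$ is $(b,u,W,H,P)=(0,p,0,0,1)$. The system is smooth in $(\delta,\varepsilon,p,\hat\alpha)$ near the *base point* $(0,0,p_\gamma,\alpha)$. Direct differentiation shows that on each half of the window it conserves
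$$\mathcal H=k(P^2+\varepsilon H^2)-P(u\omega-\varepsilon\psi W)-\varepsilon HW.\tag{B.6}$$

**Step 2: returning to the floor.** At the base point we have $P=1$, $u=p_\gamma$ and $\dot b=2k-p_\gamma>0$. The remaining equations are
$$\dot H=H-\psi,\qquad\dot W=2kH-W-(2k-p_\gamma)\psi.$$
On each half-window this is a linear control system with control $\psi$. Its Kalman determinant is $2(p_\gamma-k)\ne0$. Smooth controls supported in the interior of either half can therefore produce any change in $(H,W)$ at the end of that half.

Start with a smooth bump in $b$ that equals $1$ at $b(0)$, and add one such correction in each half. This gives $\psi_0\in C_c^\infty(0,b(1))$ with
$$\psi_0(b(0))=1,\qquad(H,W)(0)=(0,p_\gamma),\qquad(H,W)(1)=(0,0).$$
Choose $\psi_1,\psi_2\in C_c^\infty(b(0),b(1))$ whose effects on $(H,W)(1)$ are linearly independent. The implicit function theorem gives smooth functions $d_1,d_2$ of the parameters, vanishing at the base point, such that $\psi=\psi_0+d_1\psi_1+d_2\psi_2$ yields $(H,W)(1)=(0,0)$.

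Near the base point we still have $\dot b>0$, and $b(1)$ lies beyond the support of $\psi$. Also $|y|\le|\phi|+C\delta\beta\ell=O(\beta)x$, so the solution stays in $|y|<x$. This proves the first assertion.

**Step 3: the change of scale.** Let $\Xi=e^{-2\hat\alpha\delta}P(1)$. The scale at the next window is $e^{(1+\hat\alpha)\gamma}\,\Xi\,\ell$. When $\varepsilon=0$ we have $\dot P=\hat\alpha\delta P$, so $\Xi=1$.

We compute $\partial_\varepsilon\Xi$ at the base point. Take $\delta=0$ and $p=p_\gamma$, so that $u\equiv p$. Write $P(0)=1+\varepsilon P_1+O(\varepsilon^2)$. At $\tau=0$,
$$\psi=1+O(\varepsilon),\qquad H=O(\varepsilon),\qquad W=p+O(\varepsilon),\qquad\omega=1+\varepsilon/2+O(\varepsilon^2).$$
Conservation of (B.6) on the first half gives
$$1-p=1-p+\varepsilon\big((2-p)P_1+p/2\big)+O(\varepsilon^2),\qquad\text{so}\qquad P_1=-\frac p{2(2-p)}.$$
At $\tau=0$ the value of $\mathcal H$ jumps by $(e^\gamma-1)(P^2+\varepsilon H^2)$. Conservation on the second half therefore gives
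$$e^\gamma P(1)^2-pP(1)=e^\gamma-p+2(e^\gamma-1)P_1\varepsilon+O(\varepsilon^2).$$
Hence, at the base point,
$$\partial_\varepsilon\Xi=-\frac{(e^\gamma-1)\,p_\gamma}{(2-p_\gamma)(2e^\gamma-p_\gamma)}<0.$$
By continuity of this derivative, $\Xi\le1-c_1\varepsilon$ for all nearby parameters with $\varepsilon\ge0$.

Finally, choose $J$ within this neighbourhood. As $(\delta,\varepsilon,\hat\alpha)\to(0,0,\alpha)$, the map from one entry ratio to the next converges, uniformly on $J$, to an affine contraction that fixes $p_\gamma$. It therefore maps $J$ into $J$ for parameters close enough to these values. ∎

### B.4 Construction of the target

**A slowly growing trajectory.** We fix the parameters in the following order. First choose $\delta$ small. Then choose $\beta$ small depending on $\delta$. Finally choose $\hat\alpha>\alpha$ close to $\alpha$, with $2(\hat\alpha-\alpha)\gamma\le c_1\beta^2$.

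Start (B.1) at $z(0)=(1,0)$. The solution is on the floor, with initial ratio $e^{-\gamma}$. Keep $\phi=0$ until the entry ratio lies in $J$, which takes finitely many windows. From then on, insert the bend of Lemma B.3 in every window. Since $x$ increases, later bends do not change the earlier trajectory.

Let $\phi_n$ be the profile built in the first $n$ windows and continued as a constant. On each bend, $\ell$ is comparable to $x$. So (B.4) gives $\|\phi_n\|\le C_\delta\beta$ for all $n$, and Lemma B.2 applies. Moreover, $|z(n\gamma)|$ is at most a constant times the scale at the start of window $n$. By Lemma B.3,
$$f_{\phi_n}(z(n\gamma))\le Ce^{2(1+\hat\alpha)n\gamma}(1-c_1\beta^2)^{2n}\le Ce^{2(1+\alpha)n\gamma-c_1\beta^2n}.$$
Since $f_{\phi_n}(z(0))=\hat\alpha/2$, there is $c_2>0$, independent of $n$, with
$$\Theta_n:=\frac{f_{\phi_n}(z(0))}{f_{\phi_n}(z(n\gamma))}\ge c_2\,e^{-2(1+\alpha)n\gamma+c_1\beta^2n}.\tag{B.7}$$

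**One target for all horizons.** We place copies of these profiles at rapidly increasing scales $L_n\ge1$:
$$\Phi_n(x)=\sum_{i\le n}L_i\,\phi_i(x/L_i),\qquad\Phi=\lim_n\Phi_n.$$
We require the derivatives of the summands to have disjoint supports. Then $\|\Phi_n\|,\|\Phi\|\le C_\delta\beta$, so Lemma B.2 applies with uniform constants. For integers $j\ge1$, put
$$\pi^{(j)}\propto\exp\big(-jf_\Phi(\cdot/\sqrt j)\big),$$
and define $\pi_n^{(j)}$ in the same way from $\Phi_n$.

Suppose $L_1,\dots,L_{n-1}$ are fixed. We have
$$L_n^{-2}f_{\Phi_n}(L_n\,\cdot)=f_{\phi_n+\tilde\phi},\qquad\tilde\phi=L_n^{-1}\Phi_{n-1}(L_n\,\cdot).$$
Here $\tilde\phi=O(1/L_n)$, and $\tilde\phi'$ is bounded and supported in $0\le x\le O(1/L_n)$. The gradient of $f_{\phi_n+\tilde\phi}$ thus converges uniformly to $\nabla f_{\phi_n}$ as $L_n\to\infty$.

Apply Lemma B.1 with $\epsilon=1/(jL_n^2)$. For $L_n$ large and every $j\le n$, it gives a continuous initial ratio $h_0$, bounded above and away from zero, for which
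$$\mathrm{KL}(\nu_n\|\pi_n^{(j)})\ge\tfrac12\Theta_n\,\mathcal R_\infty(\mu_0\|\pi_n^{(j)})>0.\tag{B.8}$$

Keep these finitely many functions $h_0$ fixed. All later bends lie in $\{x\ge L_{n+1}\}$, and all the potentials have uniform quadratic bounds and uniformly Lipschitz gradients. As $L_{n+1}\to\infty$, the later bends therefore change the target by $o(1)$ in total variation. They also change each transition kernel by $o(1)$ in total variation, locally uniformly in the starting point. Both estimates are uniform in $L_{n+2},L_{n+3},\dots$.

By bounded convergence, if $L_{n+1}$ is large enough, then (B.8) holds for $\pi^{(j)}$ with $\frac14$ in place of $\frac12$. Choosing the scales inductively, we obtain this for all $j\le n$.

**The log-Sobolev constant.** We use the following result [CS24, Theorem 12]. Let $f\in C^2(\mathbb R^d)$ have a unique global minimiser, and suppose that $\Delta f\le C(1+|\nabla f|^2)$ and $|\nabla f|^2\ge2\hat\alpha(f-\min f)$. Let $C_t$ be the best constant in $\mathrm{KL}\le\frac{C_t}2\mathcal I$ for the law proportional to $e^{-f/t}$. Then
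$$\limsup_{t\to0}C_t/t\le1/\hat\alpha.$$

By Lemma B.2, this applies to $f_\Phi$. After dilation, $C_t/t$ with $t=1/j$ is the constant of $\pi^{(j)}$. Since $\hat\alpha>\alpha$, we have $\pi^{(j)}\in\mathcal L_\alpha$ for some $j$. Take $\pi=\pi^{(j)}$. Then (B.7) and (B.8) give (4.2) for all large $n$, with $c=c_1\beta^2/(2\gamma)$. ∎

## Appendix C. Proof of Proposition 4.4

Take regular data. In this appendix a subscript $j$ denotes the value at $s=j\gamma$, and $m_j=e^{-j\gamma}$. Since $m(j\gamma+u)\ge m_je^{-u}$, formula (2.10) gives $a_j\ge p_0m_j$. In particular $\kappa\ge p_0$.

**The first bound.** Summation by parts in (2.8) and (2.10) gives
$$K_j\le m_jN_j-\sum_{i=j+1}^n(m_{i-1}-m_i)N_i,\qquad m_j-a_j=\sum_{i=j+1}^n(m_{i-1}-m_i)e^{-2\alpha(i-j)\gamma}.$$
Combine these with $K_j\ge a_jN_j$. For $j<n$, the number $e^{2\alpha j\gamma}N_j$ is then at least a weighted average of the numbers $e^{2\alpha i\gamma}N_i$ with $i>j$. Backward induction gives
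$$N_j\ge e^{2\alpha(n-j)\gamma}N_n.\tag{C.1}$$
Since $N_n=K_n/\theta$, the first bound follows from (2.11).

**A lower bound on the energy.** Let $\ell=\lceil\gamma^{-1/2}\rceil$, take $\ell\le j\le n$, and put $U=[(j-\ell)\gamma,j\gamma]$. Define a continuous time change $\tau(s)$ that equals $s$ at the left end of $U$, has slope $1-1/\ell$ on $U$, and equals $s-\gamma$ after $U$. We apply (2.5) to $w_s=v_{\tau(s)}$.

On $U$ we have $m(\tau(s))\ge m(s)$. Integrating by parts, completing the square and using (2.9) gives
$$\begin{aligned}\frac d{ds}\int w\,d\rho&\ge\int\Big[\Big(1-\frac1\ell\Big)m|\nabla w|^2-\nabla w\cdot\Big(2m\nabla v-\frac1\ell\nabla\log g\Big)\Big]d\rho\\&\ge-mQ-\frac1{\ell-1}\Big(E+\frac I{4\ell m}\Big).\end{aligned}$$
After $U$ we have $m(\tau(s))=e^\gamma m(s)$, and the derivative is at least $-e^{-\gamma}mQ$.

At the left end of $U$, $\int w\,d\rho=\Lambda_S+N_{j-\ell}$. At $s=S$, the proof of Lemma 2.2 gives
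$$\int v_{S-\gamma}\,d\rho_S\le\Lambda_{S-\gamma}+\frac{K_n}{a(S-\gamma)}\le\Lambda_S+N_n.$$
Integrating between these two times, we obtain
$$\int_U\Big(E+\frac I{4\ell m}\Big)ds\ge(\ell-1)(1-e^{-\gamma})(N_j-N_n).\tag{C.2}$$

**The second bound.** Put $Y_j=2m_jN_j-K_j$. By (2.6),
$$Y_i-Y_{i+1}=\int_{i\gamma}^{(i+1)\gamma}(I+2mE)\,ds+2(m_i-m_{i+1})N_{i+1}\ge0.$$
Sum this over the steps in $U$. On $U$ we have $E\ge0$, $m\ge m_j$ and $N\ge N_j$. We also have $I\ge2\alpha aN\ge2\alpha p_0m_jN_j$ there, because $a$ is nonincreasing. Use a fraction $1/(2\ell)$ of $I$ in (C.2), and note that $m_{j-\ell}-m_j\ge\ell\gamma m_j$. This gives
$$Y_{j-\ell}-Y_j\ge2m_j(\ell-1)(1-e^{-\gamma})(N_j-N_n)+\ell\gamma\,m_jN_j\Big(2+2\alpha p_0\Big(1-\frac1{2\ell}\Big)\Big).$$

Suppose that $e^{-2\alpha(n-j)\gamma}\le\sqrt\gamma$. Then (C.1) gives $N_j-N_n\ge(1-\sqrt\gamma)N_j$. Moreover,
$$Y_j\le(2-p_0)m_jN_j,\qquad\frac{4+2\alpha p_0}{2-p_0}=2+2\alpha.$$
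For $\gamma<1/9$ it follows that
$$Y_{j-\ell}\ge\big(1+(2+2\alpha)(1-3\sqrt\gamma)\,\ell\gamma\big)\,Y_j.$$
This inequality can be iterated $n/\ell-O_{\alpha,\gamma}(1)$ times. Since $\ell\gamma\le2\sqrt\gamma$, the logarithm of the factor is at least $(2+2\alpha-C_\alpha\sqrt\gamma)\,\ell\gamma$. Finally, $Y$ is nonincreasing, $Y_n=K_n$ and $Y_0\le2N_0$. The second bound follows from (2.11). ∎
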